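# The Price of Batching in Non-Submodular Social Reconnaissance

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A socialbot is more likely to be accepted by users with whom it already shares friends. To profit from this, it must wait for some requests to be answered before sending others. Existing guarantees either let the bot wait after every request or assume that acceptance probabilities never increase. We determine how much the waiting is worth.

Suppose that mutual friends have diminishing returns and raise an acceptance probability by a factor of at most $\delta$. We show that any list of $k$ requests can be sent in $k^{1-\beta}$ batches while keeping, asymptotically, a fraction
$$\frac{1}{1+\beta(\delta-1)/2}$$
of its expected benefit, for every $\beta\le 2/3$. The schedule needs no knowledge of the network. We also show that this fraction is exactly optimal, even for adaptive bots with unlimited computation. For larger $\beta$ the formula is correct to within a factor of $0.859$. The extremal network is a one-sided version of Kleinberg's small world, which we analyze with the Hilbert transform. The same argument gives the sharp constant in Valiant's depth-reduction lemma.

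## KEYWORDS

social networks; privacy; adaptive algorithms; batching; depth-robust graphs

## 1 INTRODUCTION

In a reconnaissance attack on an Online Social Network (OSN), an automated account befriends users in order to read their private data. Boshmaf *et al.* found that such attacks feed on *triadic closure*: each accepted request makes the new friend's contacts easier to befriend [4]. This effect takes time, because a request helps the next one only after it has been answered. So how long must an effective attack take?

When acceptance probabilities do not increase, little waiting is needed. Li *et al.* showed that a bot can then send its requests in batches and keep a constant ratio [17]. Smith, Kuhnle & Thai treated increasing probabilities. They obtained a ratio of $1-e^{-1/\delta}$, where the *curvature* $\delta$ is the largest factor by which an acceptance probability can grow [21]. Their bot waits for an answer after each of its $k$ requests, but the ratio does not reveal what this buys. Indeed, when the goal is to befriend targets, a single batch already obtains $1/\delta>1-e^{-1/\delta}$ of the optimum.

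In this work we find the trade-off between these two extremes. It is governed by
$$R(\beta,\delta)=\frac{1}{1+\beta(\delta-1)/2},$$
where the number of batches, or *rounds*, is $k^{1-\beta}$. Our contributions are the following.

- We give a network-oblivious schedule that keeps a fraction $R(\beta,\delta)$ of the benefit of any list of requests when $\beta\le 2/3$, and a fraction $0.859\,R(\beta,\delta)$ for every $\beta$ (Theorem 3.3). For target friending, the same fractions of the fully adaptive optimum are attainable whenever no single friend has much influence (Corollary 3.5).
- We prove that no bot can guarantee more than $R(\beta,\delta)$, for any $\beta$ (Corollary 4.4). For the empirical acceptance curve used in [21], coming within $1-\epsilon$ of the optimum in this setting takes $k^{1-\Theta(\epsilon)}$ rounds (Corollary 4.5).
- We show that reducing the depth of an acyclic digraph from $k$ to $k^{1-\beta}$ costs a $\beta/2$ fraction of its arcs in the worst case (Corollary 4.8). The classical bound is $\beta$.
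- We show that without the condition on single friends, the worst-case ratio to the adaptive optimum is exactly $1/\delta$ for every sublinear number of rounds (Theorem 4.9).

**Related Work.** *Reconnaissance and Batching.* The acceptance model comes from [16], and the adaptive framework from Golovin & Krause [9]. Under suitable submodularity assumptions, a ratio of essentially $1-1/e$ is attainable in one round for independent outcomes [2], and in polylogarithmically many rounds more generally [7]. Later work on non-submodular objectives bounds the performance of greedy and non-adaptive policies [8] and determines optimal oracle ratios [18]. Choosing and ordering requests to exploit earlier acceptances is studied in sequential marketing [13], the follow-back problem [19] and active friending [22]. We know of no earlier tight trade-off between rounds and benefit under increasing acceptance probabilities.

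*Depth Reduction.* Valiant [23], building on Erdős, Graham & Szemerédi [6], reduces the depth of an acyclic digraph by deleting digits from the vertices' levels. Our schedule randomizes those digits instead. Schnitger showed that some constant fraction of the arcs must be deleted, even in sparse graphs [20]. Harmonically distributed arc lengths appear in Kleinberg's small world [15] and in the depth-robust graphs of Alwen *et al.* [1]. Acyclic digraphs on which orderings with boundedly many levels do little better than random are known from [5, 11]. To our knowledge the sharp constant has not appeared before.

**Organization.** Section 2 states the problem and the schedule. Section 3 proves the guarantee, and Section 4 proves the matching limits. Section 5 discusses defenses and open cases.

## 2 PROBLEM FORMULATION & ALGORITHM

The attack proceeds in rounds. In each round the bot sends a batch of requests and then sees all the answers. A user judges the bot by the friends it had when the round began. Each user may be asked only once, so asking too early wastes whatever help later friends would have given.

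### 2.1 Formal Definitions

Let $V$ be a set of $n$ users and $k\le n$ a budget. When the bot's friend set is $A$, user $v$ accepts with probability $\alpha(v\mid A)\in(0,1]$. Equivalently, each $v$ has an independent uniform threshold $Y_v\in[0,1]$ and accepts iff $Y_v\le\alpha(v\mid A)$. We assume that $\alpha(v\mid\cdot)$ is non-decreasing and submodular, and that
$$\alpha(v\mid V)\le\delta\,\alpha(v\mid\emptyset).$$
Because $\alpha$ increases, the resulting objective is in general not adaptive submodular [21].

The bot earns $f(A)$, where $f$ is monotone and submodular with $f(\emptyset)=0$. The usual rewards for friends, friends-of-friends and revealed edges have this form after averaging over the unknown edges. We call $f$ *additive* if $f(A)=\sum_{v\in A}B_v$. Counting befriended targets is the main example.

**Definition 1** (Triadic Instance). *An instance is triadic if $\alpha(v\mid A)=\alpha_v\big(\sum_{u\in A}p(v,u)\big)$, where $p(v,u)\in[0,1]$ and each curve $\alpha_v$ is non-decreasing and concave with finite slope at $0$.*

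Here $p(v,u)$ is the probability that the arc from $v$ to $u$ exists. As in [21], the arcs leaving $v$ are revealed only after $v$ accepts, so the argument of $\alpha_v$ is the expected number of mutual friends. A known network has $p\in\{0,1\}$. The *ETC curve* of [16, 21], which we cap at $1$ and read with natural logarithms, is
$$\alpha(m)=\min\{1,\ \rho_0+\rho_1\ln(1+m)\},\qquad \rho_0\approx0.18015,\quad\rho_1\approx0.22806.$$
It has $\delta=1/\rho_0\approx5.55$.

**Problem 1** (Batched Information Extraction). *Given an instance and a number $r$, send at most $k$ requests in at most $r$ adaptively chosen batches so as to maximize the expected benefit.*

We write $\mathrm{OPT}_r$ for the optimal value and compare it with two sequential benchmarks. $\mathrm{OPT}$ is the value of the best adaptive policy sending one request per round, which is the optimum of [21]. $\mathrm{LIST}\le\mathrm{OPT}$ is the value of the best *list*, that is, a sequence of $k$ users fixed in advance and asked one per round.

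Asymptotic statements refer to sequences of instances with $k\to\infty$ and $\delta$ fixed. Except in Section 4.2, we fix $\beta\in[0,1]$ and assume
$$r\to\infty,\qquad r=k^{1-\beta+o(1)},\qquad \theta:=1-\beta/2 .$$

**Definition 2** (Diffuseness). *The influence of a triadic instance is $\eta=\max_{u,v}\alpha_v'(0)\,p(v,u)/\alpha_v(0)$. A sequence of triadic instances is diffuse if $\eta\ln n\to0$.*

For the ETC curve, this says that every arc has prior probability $o(1/\ln n)$.

---

**Algorithm 1** Digit Scrambling

**Input:** A list of users numbered $0,\dots,k-1$; a round limit $r$; parameters $L,M\in\mathbb N$ and $\beta'\in[0,1]$.
**Output:** A round $T(i)$ for each user $i$.

1. Write each $i$ as $i_1i_2\cdots i_L$ in base $g=\lceil k^{1/L}\rceil$, most significant digit first.
2. Put each level $j\in[L]$ into a set $K$ independently with probability $\beta'$.
3. Give each string of at most $L$ digits an independent uniform label $U(\cdot)\in[M]$.
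4. Give $i$ the key $(t_1,\dots,t_L)$, where $t_j=U(i_1\cdots i_j)$ if $j\in K$ and $t_j=i_j$ otherwise.
5. Let $T(i)$ be the lexicographic rank of this key among the distinct keys. If there are more than $r$ distinct keys, set $T\equiv1$.

---

### 2.2 Needed Properties for the Schedule

A chain $u_0<u_1<\dots<u_\ell$ of list positions is *preserved* if $T(u_0)<\dots<T(u_\ell)$. Define the non-increasing sequence
$$s_\ell=\begin{cases}\theta^{\ell}&\text{if }\beta\le2/3,\\[2pt] \mathbb E\big[1/(\mathrm{Bin}(\ell,\beta)+1)!\big]&\text{if }\beta>2/3.\end{cases}$$
In both cases $s_1=\theta$.

**Lemma 2.1.** *For all $\ell_0$ and $\epsilon>0$ there are parameters $L,M,\beta'$ such that, for large $k$, Algorithm 1 preserves each chain with $\ell\le\ell_0$ steps with probability at least $s_\ell-\epsilon$.*

*Proof.* We first count keys. If $\beta<1$, take $\beta'\in(\beta,1)$. Take $L$ so large that $|K|\ge L(\beta+\beta')/2$ with probability at least $1-\epsilon/3$. On that event the number of keys is at most
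$$M^Lg^{L-|K|}=O\big(k^{1-(\beta+\beta')/2}\big),$$
which is at most $r$ for large $k$. If $\beta=1$, take $\beta'=L=1$, so that there are at most $M\le r$ keys.

Say that a step of the chain has level $j$ if its two ends first differ in digit $j$, and let $\ell_j$ count these steps. The two keys of such a step agree before coordinate $j$. Hence the step is preserved if $j\notin K$. If $j\in K$, it is preserved provided the labels of its two length-$j$ prefixes increase.

The length-$j$ prefixes are non-decreasing along the chain. The required inequalities at level $j$ therefore form vertex-disjoint directed paths with $\ell_j$ arcs in total. With continuous labels, a path with $c$ arcs is increasing with probability $1/(c+1)!$. Since
$$(c+1)!\,(c'+1)!\le(c+c'+1)!,\tag{1}$$
all inequalities at level $j$ hold with probability at least $1/(\ell_j+1)!$.

Distinct levels are independent. Rounding continuous labels to $M$ values costs at most $\ell/M$ in probability, and replacing $\beta'$ by $\beta$ costs at most $\ell(\beta'-\beta)$. For suitable parameters, the chain is thus preserved with probability at least $\Pi-\epsilon$, where
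$$\Pi=\prod_j\Big(1-\beta+\frac{\beta}{(\ell_j+1)!}\Big).$$

Let $\beta\le2/3$. We claim that the $j$-th factor is at least $\theta^{\ell_j}$. For $\ell_j\le1$ there is equality. For $\ell_j=2$ the claim reads $\beta/6\ge\beta^2/4$, which holds. For $\ell_j\ge3$ it follows from $\theta^3\le1-\frac32\beta+\frac34\beta^2\le1-\beta$. Thus $\Pi\ge\theta^\ell$.

For arbitrary $\beta$, (1) gives $\Pi\ge\mathbb E[1/(X+1)!]$, where $X=\sum_j\ell_j\xi_j$ and the $\xi_j$ are independent Bernoulli$(\beta)$ variables. The sequence $1/(x+1)!$ is convex. Among variables on $\{0,\dots,\ell_j\}$ with a given mean, the one supported on the endpoints maximizes every convex expectation. Replacing each $\ell_j\xi_j$ in turn by an independent $\mathrm{Bin}(\ell_j,\beta)$ can therefore only lower the expectation, which gives the second case. □

## 3 APPROXIMATION RATIO

A friend lost through batching can cause further losses later in the list. To control this, we trace each acceptance back to a single cause, adapting the live-edge representation of Kempe *et al.* [14].

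Identify users with their list positions, and let $A$ be the friend set of the sequential run. Write $A_{<v}=\{u\in A:u<v\}$, and define $A_{\le v}$ likewise.

**Definition 3** (Sponsors). *When $v$ is asked in the sequential run, it accepts spontaneously with probability $\alpha(v\mid\emptyset)$. For each $u\in A_{<v}$, it accepts with sponsor $u$ with probability*
$$a_{uv}=\alpha(v\mid A_{\le u})-\alpha(v\mid A_{<u}).$$
*These outcomes are mutually exclusive, and otherwise $v$ rejects.*

The acceptance probabilities sum to $\alpha(v\mid A_{<v})$, so the law of $A$ is unchanged. Following sponsors back from $v\in A$ leads to a spontaneous acceptance after some number $\ell(v)$ of steps. Given a schedule $T$, let $S\subseteq A$ consist of the users whose sponsor chain is preserved. Let $A^T$ be the friend set when the list is sent in the batches given by $T$.

**Lemma 3.1.** *For every fixed $T$, the two runs can be coupled so that $S\subseteq A^T$.*

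*Proof.* Put $S_v=\{u\in S:u<v,\ T(u)<T(v)\}$. Given the outcomes before $v$, the probability that $v\in S$ is
$$\alpha(v\mid\emptyset)+\sum_{u\in S_v}a_{uv}\le\alpha(v\mid S_v).$$
The inequality holds because, by submodularity, $a_{uv}$ is at most the marginal contribution of $u$ to its predecessors in $S_v$.

Generate the outcome of $v$ from $Y_v$, placing the outcomes that put $v$ in $S$ at the bottom of $[0,1]$. Then $v\in S$ implies $Y_v\le\alpha(v\mid S_v)$. Use the same thresholds in the batched run and induct on $v$. All of $S_v$ has accepted before round $T(v)$, so $v\in S$ implies $v\in A^T$. □

Let $G$ be geometric with $\Pr[G=j]=\delta^{-1}(1-\delta^{-1})^j$ for $j\ge0$. Its mean is $\delta-1$.

**Lemma 3.2.** *Conditionally on $A$, each $\ell(v)$ is stochastically dominated by $G$.*

*Proof.* Later outcomes depend on who accepted, but not on their sponsors. Given $A$, the sponsors are therefore independent. Each $u\in A$ is spontaneous with conditional probability $\alpha(u\mid\emptyset)/\alpha(u\mid A_{<u})\ge1/\delta$. □

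Curvature thus bounds the length of causal chains, however long the list is. This gives the guarantee.

**Theorem 3.3.** *For every $\epsilon>0$ there are parameters, depending only on $\beta,\delta,\epsilon$, such that for large $k$, every instance and every list satisfy*
$$\mathbb E f(A^T)\ge(\underline R-\epsilon)\,\mathbb E f(A).$$
*Here $\underline R=R(\beta,\delta)$ if $\beta\le2/3$. If $\beta>2/3$ then, with $\mu=\beta(\delta-1)$,*
$$\underline R=\frac{e^{\mu/(1+\mu)}-1}{\mu}\ \ge\ \frac{e-1}{2}\,R(\beta,\delta),$$
*where the fraction is read as $1$ at $\mu=0$.*

*Proof.* By Lemma 3.1 and the monotonicity and submodularity of $f$,
$$\mathbb E f(A^T)\ge\mathbb E f(S)\ge\mathbb E\sum_{v\in A}\big(f(A_{\le v})-f(A_{<v})\big)\Pr[v\in S\mid A].$$
The schedule is independent of $A$ and the sponsors. Choose $\ell_0$ with $\Pr[G>\ell_0]\le\epsilon/2$, and apply Lemma 2.1 with error $\epsilon/2$. With Lemma 3.2, this gives $\Pr[v\in S\mid A]\ge\mathbb E s_G-\epsilon$ for $v\in A$. The marginal gains sum to $f(A)$, so it remains to compute $\mathbb E s_G$.

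For $\beta\le2/3$,
$$\mathbb E\,\theta^G=\frac1{\delta-(\delta-1)\theta}=R(\beta,\delta).$$

For $\beta>2/3$, note that $\mathrm{Bin}(G,\beta)$ is geometric with mean $\mu$. With $z=\mu/(1+\mu)$,
$$\mathbb E s_G=\sum_{j\ge0}\frac{(1-z)z^j}{(j+1)!}=\frac{e^z-1}{\mu}.$$
Dividing by $R=(1-z)/(1-z/2)$ gives $(1-z/2)(e^z-1)/z$. All non-constant Taylor coefficients of this function are non-positive, so its minimum on $[0,1]$ is its value $(e-1)/2$ at $z=1$. □

Diminishing returns in $\alpha$ are essential here. Suppose each user accepts surely once all its predecessors are friends, and with probability $1/\delta$ otherwise. Then the list befriends $k$ users, while $r$ rounds befriend at most $r+k/\delta$ in expectation.

### 3.1 Comparison with the Adaptive Optimum

**Lemma 3.4.** *For diffuse instances with additive benefit, $\mathrm{OPT}\le(1+o(1))\,\mathrm{LIST}$.*

*Proof.* Rescale the argument of each curve so that $\alpha_v'(0)\le\alpha_v(0)$ and $p(v,u)\le\eta$. The case $\eta=0$ is trivial. Fix $\Lambda>1$, put $\Lambda'=\Lambda-(\Lambda-1)/\delta$, and choose $\epsilon\in(0,1)$ with $(1+\epsilon)^2\Lambda'\le\Lambda$.

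Run any sequential policy. Let $q_u$ be the acceptance probability of $u$ when it is asked, and let $Z_u\in\{0,1\}$ be its answer. Summing over the users asked before $v$, put
$$m_v=\sum_u p(v,u)Z_u,\qquad \bar m_v=\sum_u p(v,u)q_u.$$
For any real $\lambda$, the quantity $\exp\big((\lambda m_v-(e^\lambda-1)\bar m_v)/\eta\big)$ is a supermartingale as these sums accumulate. This follows from $e^{\lambda w}-1\le w(e^\lambda-1)$ for $w\in[0,1]$.

Apply Markov's inequality with $\lambda=\pm\epsilon$. Except with probability $2ne^{-\epsilon^2/\eta}=o(1)$, every requested $v$ satisfies
$$m_v\le(1+\epsilon)(\bar m_v+\epsilon),\qquad \bar m_v\le(1+\epsilon)(m_v+\epsilon).$$
Concavity and the slope bound give $\alpha_v((1+\epsilon)(y+\epsilon))\le(1+\epsilon)^2\alpha_v(y)$. On this event, $q_v=\alpha_v(m_v)$ and $\alpha_v(\bar m_v)$ therefore agree within a factor $(1+\epsilon)^2$.

For the realized sequence of requests $\sigma$, define recursively
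$$x_v=\alpha_v\Big(\sum_{u\text{ before }v}p(v,u)x_u\Big),\qquad X(\sigma)=\sum_{v\in\sigma}B_vx_v.$$
Concavity and the curvature bound give
$$\alpha_v(\Lambda y)\le\Lambda\alpha_v(y)-(\Lambda-1)\alpha_v(0)\le\Lambda'\alpha_v(y).$$
By induction along $\sigma$, on the event above, $q_v$ and $x_v$ agree within a factor $\Lambda$ for every requested $v$. Off that event we still have $q_v\le\delta x_v$.

The value of the policy is $\mathbb E\sum_{v\in\sigma}B_vq_v$. With $X^*=\max_\sigma X(\sigma)$, this yields $\mathrm{OPT}\le(\Lambda+o(1))X^*$. Applying the same comparison to a list attaining $X^*$ yields $\mathrm{LIST}\ge(1-o(1))X^*/\Lambda$. Now let $\Lambda\downarrow1$. □

**Corollary 3.5.** *For diffuse instances with additive benefit, $\mathrm{OPT}_r\ge(\underline R-o(1))\,\mathrm{OPT}$.*

*Proof.* Apply Theorem 3.3 to the best list, and then Lemma 3.4. □

## 4 THE NECESSITY OF MANY ROUNDS

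Algorithm 1 ignores both the network and the answers. We now show that using them does not help in the worst case, at least for $\beta\le2/3$.

Arrange the users on a line, with influence running from left to right. A user asked before some batch loses the help of that batch's members on its left. A user asked after the batch cannot help the members on its right. When influence decays as the inverse of distance, the difference between these two losses is a Hilbert transform.

We use two classical facts. For a set $C$ of $s\ge1$ integers, let $H_C(y)=\sum_{u\in C}1/(y-u)$.

- *Boole's identity* [3]: for every $\lambda>0$, the set $\{y\in\mathbb R:|H_C(y)|>\lambda\}$ has measure $2s/\lambda$.
- *Hilbert's inequality* [12]: $\sum_{v\in\mathbb Z\setminus C}H_C(v)^2\le\pi^2s$.

**Lemma 4.1.** *If $C\subseteq[N]$ has size $s\ge1$, then $\sum_{v\in[N]\setminus C}|H_C(v)|\le2s\ln(N/s)+8s$.*

*Proof.* For an integer $v\notin C$ and $|y-v|\le1/2$, we have $|H_C(y)-H_C(v)|\le\sum_{u\in C}(v-u)^{-2}$. These errors sum over $v$ to at most $4s$. By Boole's identity,
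$$\sum_{v\in[N]\setminus C}\min\{|H_C(v)|,2\}\le4s+\int_0^2\min\Big\{N,\frac{2s}{\lambda}\Big\}d\lambda=6s+2s\ln\frac Ns.$$
Finally, $y\le\min\{y,2\}+y^2/8$ for $y\ge0$. By Hilbert's inequality the quadratic terms add at most $2s$. □

The next inequality is the core of the lower bound.

**Lemma 4.2.** *For every $T:[N]\to[r]$ and every $x\in[0,1]^N$,*
$$\sum_{\substack{u<v\\T(u)<T(v)}}\frac{x_ux_v}{v-u}\ \le\ \frac{\ln(Nr)}{2}\sum_vx_v^2+3N.$$

*Proof.* For $P,Q\subseteq[N]$, let $W(P,Q)$ be the sum of $1/|v-u|$ over the pairs $(u,v)\in P\times Q$ with $(v-u)(T(v)-T(u))>0$. Term by term,
$$W(P,Q)\le\frac12\sum_{\substack{u\in P,\ v\in Q\\u\ne v}}\left(\frac1{|v-u|}+\frac{\operatorname{sgn}(T(v)-T(u))}{v-u}\right).$$
The first terms contribute at most $|P|(1+\ln N)$.

For the second terms, split $P$ into its non-empty batches $C_t=P\cap T^{-1}(t)$. For fixed $v$, the sign is constant over $u\in C_t$, and it is zero if $v\in C_t$. By Lemma 4.1 and concavity of the logarithm, the second terms contribute at most
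$$\frac12\sum_t\sum_{v\in[N]\setminus C_t}|H_{C_t}(v)|\le\sum_t|C_t|\ln\frac N{|C_t|}+4|P|\le|P|\ln\frac{rN}{|P|}+4|P|.$$
Since $|P|\ln(N/|P|)\le N$ and $W$ is symmetric,
$$W(P,Q)\le\min\{|P|,|Q|\}\ln(Nr)+6N.$$

Apply this with $P=\{v:x_v>a\}$ and $Q=\{v:x_v>a'\}$, and integrate over $(a,a')\in[0,1]^2$. The integral of $W$ is twice the left side of the lemma. The two sets are nested, so the integral of $\min\{|P|,|Q|\}$ is $\sum_vx_v^2$. □

**Definition 4** (Harmonic Network). *Take communities $1,\dots,N$ of $b=\lceil\ln^2N\rceil$ users each, and set $k=n=Nb$ and $f(A)=|A|$. For $v$ in community $J$ and $u$ in community $I<J$, let*
$$w(v,u)=\frac1{b\,(J-I)\ln N}.$$
*All other weights are zero. The harmonic network of degree $D$ has $p=Dw$.*

All row and column sums of $w$ are at most $1+o(1)$. For a fixed curve and fixed $D$, the instances are diffuse.

Choose one uniformly random user from each community, apply Lemma 4.2 to these users, and take expectations. Since $\ln n\sim\ln N$, we obtain
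$$\sum_{T(u)<T(v)}w(v,u)\,x_ux_v\le\theta\sum_vx_v^2+o(n),\tag{2}$$
uniformly over $T:V\to[r]$ and $x\in[0,1]^V$.

Give all users the same curve $\alpha$. The function $x\mapsto\alpha(\theta Dx)-x$ is concave, positive at $0$ and non-positive at $1$. Hence there is a unique $\phi_\beta\in(0,1]$ with
$$\phi_\beta=\alpha\big((1-\beta/2)\,D\,\phi_\beta\big).$$

**Theorem 4.3.** *On the harmonic network with any fixed curve and any fixed $D>0$,*
$$\mathrm{LIST}\ge(\phi_0-o(1))\,n\qquad\text{and}\qquad\mathrm{OPT}_r\le(\phi_\beta+o(1))\,n.$$

*Proof.* Consider any policy. We may assume that it asks everyone, since extra requests in the last round do no harm. Let $T(v)$ be the random round in which $v$ is asked. Define $q_v,Z_v,m_v,\bar m_v$ as in Lemma 3.4, summing over $u$ with $T(u)<T(v)$.

The event $T(u)=t<T(v)$ is decided before the answers of round $t$ arrive. The terms of $m_v-\bar m_v$ are therefore orthogonal, and
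$$\mathbb E(m_v-\bar m_v)^2\le\sum_up(v,u)^2=o(1).\tag{3}$$

*The list.* Ask the communities from left to right. Put $y_0=\alpha(0)$ and $y_{j+1}=\alpha(Dy_j)$, so that $y_j\uparrow\phi_0$. We claim that, for each fixed $j$,
$$\mathbb E(y_j-q_v)_+=o(1)$$
uniformly over users $v$ in communities $J\ge2^jN/\ln N$.

The case $j=0$ is immediate. Let $J\ge2^{j+1}N/\ln N$. The users in communities $[J/2,J)$ satisfy the claim for $j$, and their total weight $p(v,\cdot)$ is $(1-o(1))D$. With (3), this gives $\mathbb E(Dy_j-m_v)_+=o(1)$. As $\alpha$ is monotone and Lipschitz, the claim follows for $j+1$. Each fixed $j$ excludes only $o(n)$ users, which proves the first bound.

*Batched policies.* Take a supporting line of $\alpha$ at $\theta D\phi_\beta$, with slope $c\ge0$. With $\kappa=c\theta D$, it reads
$$\alpha(m)\le(1-\kappa)\phi_\beta+cm.$$
Setting $m=0$ shows that $\kappa<1$. Now substitute $m=m_v$, multiply by $q_v=\alpha(m_v)$ and sum:
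$$\sum_vq_v^2\le(1-\kappa)\phi_\beta\sum_vq_v+c\sum_vq_v\bar m_v+c\sum_v|m_v-\bar m_v|.$$

Inequality (2) holds for every $T$ and $x$, so it applies to the realized $T$ with $x=q$. It bounds the middle term by $\kappa\sum_vq_v^2+o(n)$. Taking expectations, using (3) and dividing by $1-\kappa$, we get
$$\mathbb E\sum_vq_v^2\le\phi_\beta F+o(n),$$
where $F=\mathbb E\sum_vq_v\ge\alpha(0)n$ is the value of the policy. The left side is at least $F^2/n$ by Cauchy–Schwarz. Hence $F\le(\phi_\beta+o(1))n$. □

We can now state the trade-off.

**Corollary 4.4.** *Over diffuse instances with additive benefit and curvature $\delta$, the worst asymptotic value of $\mathrm{OPT}_r/\mathrm{OPT}$ is exactly $R(\beta,\delta)$ for $\beta\le2/3$. For $\beta>2/3$ it lies between $\underline R\ge0.859\,R(\beta,\delta)$ and $R(\beta,\delta)$. The same statements hold for $\mathrm{OPT}_r/\mathrm{LIST}$ over all instances of curvature $\delta$.*

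*Proof.* The guarantees are Theorem 3.3 and Corollary 3.5. For the limit, apply Theorem 4.3 with $D=1$ and
$$\alpha(m)=\frac1\delta+\Big(1-\frac1\delta\Big)\min\{m,1\}.\tag{4}$$
Then $\phi_0=1$ and $\phi_\beta=1/(\delta-(\delta-1)\theta)=R(\beta,\delta)$. □

Table 1 evaluates these ratios at the curvature of the ETC curve.

| Rounds | $k^{o(1)}$, unbounded | $k^{1/3}$ | $k^{1/2}$ | $k^{0.9}$ |
|---|---|---|---|---|
| Ratio | 0.279 to 0.305 | 0.397 | 0.468 | 0.815 |

**Table 1: Worst-case asymptotic ratio over all concave curves with $\delta=1/\rho_0$.**

The ETC curve itself also forces polynomially many rounds. With $D=6$ it has $\phi_0\approx0.494$ and $\phi_1\approx0.341$. Every bot with $k^{o(1)}$ rounds therefore loses over 30% of the optimum on this network.

**Corollary 4.5.** *Fix $0<\epsilon<1/6$. For diffuse ETC instances with additive benefit and large $k$, a $1-\epsilon$ fraction of $\mathrm{OPT}$ is always attainable in $k^{1-0.43\epsilon}$ rounds. It is not always attainable in $k^{1-6\epsilon}$ rounds.*

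*Proof.* For $\beta=0.43\epsilon$ we have $\beta(\delta-1)/2<\epsilon$, so $R(\beta,\delta)>1-\epsilon$. For the second claim, take $D=6$ and $m=6\phi_0$. Since $\phi_\beta\le\phi_0$, concavity gives
$$\phi_\beta\le\alpha(\theta m)\le\phi_0-\frac\beta2\,m\alpha'(m).$$
Numerically $m\alpha'(m)/\phi_0>0.34$, so $\phi_\beta/\phi_0<1-\beta/6$ for $\beta>0$. □

### 4.1 Known Sparse Networks and Depth Reduction

The limit in Corollary 4.4 does not depend on uncertainty about the arcs. For a constant $d$, let $\mathcal G_d$ be the random digraph containing each arc $(v,u)$ independently with probability $d\,w(v,u)$. It is acyclic, and with high probability it has $(1+o(1))dn$ arcs.

**Lemma 4.6.** *For every $\epsilon>0$ and every sufficiently large constant $d$, with high probability, all $T:V\to[n]$ and all $x\in[0,1]^V$ satisfy*
$$\frac1d\sum_{\substack{(v,u)\in\mathcal G_d\\T(u)<T(v)}}x_ux_v\le\sum_{T(u)<T(v)}w(v,u)\,x_ux_v+\epsilon n.$$

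*Proof.* There are too many maps $T$ for a union bound, so we round them first. Fix $\gamma\le\epsilon/7$ with $1/\gamma$ an integer.

The users of one community share a row of $w$. Using weighted quantiles, mark $O(1/\gamma)$ values in $[n]$, including $1$ and $n$, with the following property: the users $u$ with $T(u)$ strictly between two consecutive marks have total row weight at most $\gamma$. For $v$ in this community, let $T^+(v)$ be $T(v)$ rounded up to a mark.

The users of one community also share a column. Choose a second set of marks in the same way, using the column weights and the values $T^+(v)$. For $u$ in this community, let $T^-(u)$ be $T(u)$ rounded down to such a mark.

If $T(u)<T(v)$, then $T^-(u)<T^+(v)$. Each rounding adds pairs of total weight at most $\gamma n$. Rounding $x$ up to multiples of $\gamma$ adds at most $4\gamma n$ to the weighted sum.

The marks can be chosen in $n^{O(N/\gamma)}=e^{o(n)}$ ways. There are thus $e^{O(n\ln(2/\gamma))}$ rounded triples $(T^-,T^+,x)$. For a fixed triple, the sum over arcs is a sum of independent $[0,1]$ variables with mean at most $2dn$. By the Chernoff bound, it exceeds its mean by $\gamma dn$ with probability at most $e^{-\gamma^2dn/6}$. For large $d$ a union bound applies, and the total error is at most $7\gamma n$. □

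**Corollary 4.7.** *For every $\epsilon>0$ there are arbitrarily large triadic instances, on known networks of bounded average degree, with $\mathrm{OPT}_r\le(R(\beta,\delta)+\epsilon)\,\mathrm{LIST}$.*

*Proof.* Use $\mathcal G_d$ with the curve $m\mapsto\alpha(m/d)$, where $\alpha$ is given by (4). This is equivalent to using (4) with weight $1/d$ on each arc. We revisit the proof of Theorem 4.3.

For batched policies, Lemma 4.6 supplies (2) up to an error that is an arbitrarily small multiple of $n$. The variance bound in (3) gives $\sum_v\mathbb E|m_v-\bar m_v|=O(n/\sqrt d)$.

For the list, average over $\mathcal G_d$. The arcs leaving $v$ are independent of all earlier answers. So $m_v$ differs from $\sum_uw(v,u)Z_u$ by $O(1/\sqrt d)$ in mean, and each induction step incurs this additional error. Given $\epsilon'>0$, boundedly many steps and a large $d$ give average value at least $(1-\epsilon')n$. With probability at least $1/2$, the sampled graph then has $\mathrm{LIST}\ge(1-2\epsilon')n$. Some graph therefore satisfies both bounds. □

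The *depth* of an acyclic digraph is the largest number of vertices on a directed path.

**Corollary 4.8** (Sharp Depth Reduction). *Fix $0<\beta<1$ and $\epsilon>0$. For large $k$, every acyclic digraph of depth at most $k$ can be reduced to depth at most $k^{1-\beta}$ by deleting at most a $\beta/2+\epsilon$ fraction of its arcs. For arbitrarily large $k$, there are acyclic digraphs with $k$ vertices and $O_\epsilon(k)$ arcs in which at least a $\beta/2-\epsilon$ fraction must be deleted.*

*Proof.* Assign each vertex the length of the longest path ending there, and apply Algorithm 1 to these levels. By Lemma 2.1, each arc is preserved with probability at least $\theta-\epsilon$. Delete the other arcs.

Conversely, a subgraph of $\mathcal G_d$ of depth at most $r$ admits $T:V\to[r]$ with $T(u)<T(v)$ on each of its arcs $(v,u)$. Apply Lemma 4.6 with error $\epsilon/2$ and then (2), both with $x\equiv1$. The subgraph has at most $(\theta+\epsilon/2+o(1))dn$ arcs. □

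### 4.2 The Necessity of Diffuseness

If single answers carry enough information, an adaptive bot can use rounds to steer as well as to accumulate friends. Then even Corollary 3.5 fails. Our construction embeds a decision tree in the network, as is common for adaptivity gaps [10].

**Theorem 4.9.** *With additive benefit, $\mathrm{OPT}_1\ge\mathrm{OPT}/\delta$ always holds. For every $\epsilon'>0$ there are triadic instances with additive benefit and $\eta\ln n=O(1)$ on which every $r=o(k)$ satisfies $\mathrm{OPT}_r\le(1/\delta+\epsilon')\,\mathrm{OPT}$ for large $k$.*

*Proof.* A request to $v$ earns at most $\delta B_v\alpha(v\mid\emptyset)$ in expectation. Asking the $k$ users with the largest $B_v\alpha(v\mid\emptyset)$ proves the first claim.

For the second, fix a small $\epsilon>0$ and let $h=\lfloor\epsilon k\rfloor$. Each binary string of length less than $h$ is a *helper*, with benefit $0$ and constant acceptance probability $\epsilon$. For each $\lambda\in\{0,1\}^h$ with at most $2\epsilon h$ ones, let
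$$P_\lambda=\{s:\ s1\text{ is a prefix of }\lambda\}.$$
Add $k$ targets of benefit $1$ for each such $\lambda$. Each has known arcs to $P_\lambda$ and the curve $m\mapsto\alpha(m/(\epsilon h))$, with $\alpha$ from (4). Then $\eta=O(1/k)$ and $\ln n=O(k)$.

A sequential bot starts at the empty string and asks the current helper. It appends $1$ after an acceptance and $0$ after a rejection. With high probability it reaches a string $\lambda$ with $(1+o(1))\epsilon h$ ones, and all members of $P_\lambda$ are its friends. Asking the targets of $\lambda$ gives $\mathrm{OPT}\ge(1-\epsilon-o(1))k$.

Now take an $r$-round bot and number its requests in order. Each set $I\subseteq[k]$ with $|I|\le r$ defines a selection rule. Whenever a request numbered in $I$ goes to a helper $s$, the rule selects $s$ and every helper $s'$ in the same batch for which $s'1$ is a prefix of $s$. Selections are made before the answers arrive, so the selected helpers accept independently with probability $\epsilon$.

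For a fixed $I$, the probability that more than $4\epsilon^2h$ of the first $\lfloor2\epsilon h\rfloor$ selected helpers accept is $e^{-\Omega(k)}$. There are only $e^{o(k)}$ sets $I$. With high probability, this happens for none of them.

For every $\lambda$, the requested members of $P_\lambda$ are exactly those selected by some $I$: take the longest member of $P_\lambda$ in each batch that contains one. So, with high probability, no target ever has more than $4\epsilon^2h$ mutual friends. This gives $\mathrm{OPT}_r\le(1/\delta+4\epsilon+o(1))k$. Choosing $\epsilon$ small completes the proof. □

## 5 CONCLUSION & FUTURE WORK

Under triadic closure, the worst-case value of waiting depends on the exponent of the number of rounds. For diffuse target friending, and for fixed lists in general, it is exactly $1/(1+\beta(\delta-1)/2)$ with $k^{1-\beta}\ge k^{1/3}$ rounds. Curvature enters by limiting the length of causal chains, and the constant $1/2$ is the sharp cost of depth reduction.

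These results also measure a simple defense. A platform that refreshes mutual-friend counts only periodically forces an attacker to work in rounds. On the harmonic network with curve (4), allowing $k^{1-\beta}$ refreshes cuts the gain from triadic closure from $\delta$ to less than $2/\beta$, however large $\delta$ is. Theorem 3.3 limits what such a delay can achieve on any network.

Several cases remain open. For $\beta>2/3$, our bounds differ by a factor of up to $2/(e-1)$. Our extremal networks are directed, and symmetric friendship may allow better ratios. The networks of Theorem 4.9 are exponentially large in $k$, and we do not know whether polynomial size suffices. Finally, Algorithm 1 batches a given list efficiently, but we have not addressed the complexity of finding the best list.

## REFERENCES

[1] J. Alwen, J. Blocki, and B. Harsha. 2017. Practical Graphs for Optimal Side-Channel Resistant Memory-Hard Functions. In *CCS*.

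[2] A. Asadpour and H. Nazerzadeh. 2016. Maximizing Stochastic Monotone Submodular Functions. *Management Science* 62.

[3] G. Boole. 1857. On the Comparison of Transcendents, with Certain Applications to the Theory of Definite Integrals. *Phil. Trans. Royal Society* 147.

[4] Y. Boshmaf, I. Muslukhov, K. Beznosov, and M. Ripeanu. 2011. The Socialbot Network: When Bots Socialize for Fame and Money. In *ACSAC*.

[5] M. Charikar, K. Makarychev, and Y. Makarychev. 2007. On the Advantage over Random for Maximum Acyclic Subgraph. In *FOCS*.

[6] P. Erdős, R. L. Graham, and E. Szemerédi. 1975. On Sparse Graphs with Dense Long Paths. *Computers & Mathematics with Applications* 1.

[7] H. Esfandiari, A. Karbasi, and V. Mirrokni. 2021. Adaptivity in Adaptive Submodularity. In *COLT*. arXiv:1911.03620.

[8] K. Fujii and S. Sakaue. 2019. Beyond Adaptive Submodularity: Approximation Guarantees of Greedy Policy with Adaptive Submodularity Ratio. In *ICML*.

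[9] D. Golovin and A. Krause. 2011. Adaptive Submodularity: Theory and Applications in Active Learning and Stochastic Optimization. *JAIR* 42.

[10] A. Gupta, V. Nagarajan, and S. Singla. 2017. Adaptivity Gaps for Stochastic Probing: Submodular and XOS Functions. In *SODA*.

[11] V. Guruswami, R. Manokaran, and P. Raghavendra. 2008. Beating the Random Ordering is Hard: Inapproximability of Maximum Acyclic Subgraph. In *FOCS*.

[12] G. H. Hardy, J. E. Littlewood, and G. Pólya. 1952. *Inequalities* (2nd ed.). Cambridge University Press.

[13] J. Hartline, V. Mirrokni, and M. Sundararajan. 2008. Optimal Marketing Strategies over Social Networks. In *WWW*.

[14] D. Kempe, J. Kleinberg, and É. Tardos. 2003. Maximizing the Spread of Influence Through a Social Network. In *KDD*.

[15] J. Kleinberg. 2000. The Small-World Phenomenon: An Algorithmic Perspective. In *STOC*.

[16] X. Li, J. D. Smith, T. N. Dinh, and M. T. Thai. 2016. Privacy Issues in Light of Reconnaissance Attacks with Incomplete Information. In *Web Intelligence*.

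[17] X. Li, J. D. Smith, and M. T. Thai. 2017. Adaptive Reconnaissance Attacks with Near-Optimal Parallel Batching. In *ICDCS*.

[18] M. Pedramfar and V. Aggarwal. The Origin Matters: Optimal Approximation for Monotone Submodular Maximization with Feasible Queries. arXiv:2612.41940.

[19] F. Que, K. Rajagopalan, and T. Zaman. 2018. Penetrating a Social Network: The Follow-back Problem. arXiv:1804.02608.

[20] G. Schnitger. 1983. On Depth-Reduction and Grates. In *FOCS*.

[21] J. D. Smith, A. Kuhnle, and M. T. Thai. 2018. An Approximately Optimal Bot for Non-Submodular Social Reconnaissance. In *HT '18*.

[22] G. Tong *et al.* 2018. An Approximation Algorithm for Active Friending in Online Social Networks. arXiv:1811.00643.

[23] L. G. Valiant. 1977. Graph-Theoretic Arguments in Low-Level Complexity. In *MFCS*.
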